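# On the limit laws of large wavelet random matrices under arbitrary scrambling of fractional sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all possible limits of the rescaled logarithmic empirical spectral distribution of wavelet random matrices when independent fractional Brownian motions with i.i.d. Hurst exponents are observed through an arbitrary matrix. The matrix is independent of the sources and of their exponents, and it may be ill-conditioned or singular. Suppose the dimension and the scale go to infinity, with the dimension at most the number of wavelet coefficients. Then the limits are exactly the laws of $2\mathcal H+1+S$, where $\mathcal H$ follows the Hurst distribution and $S\in[-\infty,\infty]$ is stochastically increasing in $\mathcal H$. In the same regime, we find the limits attainable under an integrable convex-order bound on the rescaled log-singular values of the matrix. We also find those attainable by integer matrices of subpolynomial size in the scale, which select exponents by the greedy algorithm. In higher dimensions, the general classification changes only through the mass forced onto zero eigenvalues.

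## 1 Introduction

The *wavelet transform* of a $p$-variate process $Y$ is a family of vectors $D(b,k)\in\mathbb R^p$ that record its oscillations at scale $b$ and shift $k$. Their sample second moment over $N$ shifts,

$$
\mathbf W(b)=\frac1N\sum_{k}D(b,k)D(b,k)^*, \tag{1.1}
$$

is called a *wavelet random matrix*. For self-similar measurements, its eigenvalues grow like powers of the scale. The exponents are read from the *rescaled logarithmic empirical spectral distribution* (log-e.s.d.). This is the empirical law of the numbers $\log\lambda_\ell(\mathbf W(a2^j))/\log a$, where the octave $j$ is fixed and $a\to\infty$.

Wavelet eigenvalues were used to estimate finitely many Hurst exponents by Abry and Didier (2018) and Abry et al. (2023). Abry, Didier, Orejola and Wendt (2024) let the number of exponents grow. They considered measurements

$$
Y=\mathbf P X, \tag{1.2}
$$

where the $p$ coordinates of $X$ are independent fractional Brownian motions (fBms) whose exponents are i.i.d. copies of a random variable $\mathcal H$. For finitely supported $\mathcal H$ and $p=o(\sqrt N)$, they showed that the log-e.s.d. converges to the law of $Z=2\mathcal H+1$. Their theorem assumes that all singular values of the scrambling matrix $\mathbf P$ are $a^{o(1)}$. So does the estimation theory built on it (Abry et al. (2025)).

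That assumption excludes sources of very different amplitudes, strongly smoothing instruments, and systems with fewer sensors than sources. We ask what remains without it: *which laws can a scrambling make the wavelet spectrum display?*

If $\mathbf P$ could depend on the Hurst exponents, a diagonal matrix could cancel them and put any law in their place. In (1.2), however, $\mathbf P$ is independent of the exponents. We show that this leaves exactly one constraint. When $p\le N$ and $p,a\to\infty$, the possible limits are the laws of

$$
Z+S,\qquad S\in[-\infty,\infty]\text{ stochastically increasing in }Z \tag{1.3}
$$

(Theorem 3.1, which also covers $p>N$). In particular, a scrambling can split a Hurst mode, but it cannot create a real atom heavier than the heaviest mode.

The condition is often explicit (Corollary 3.1). For instance, the simulations of Abry et al. (2024) use the uniform law on $\{0.2,0.5,0.8\}$. For that law, the possible limits on $\mathbb R$ are those that give mass at most $1/3$ to every half-open interval of length $0.6$.

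We refine (1.3) in two ways, again for $p\le N$. First, suppose the log-e.s.d. of $\mathbf P\mathbf P^*$ converges to an integrable law $\rho$. Then the law of $S$ can be taken below $\rho$ in the convex order. Moreover, the limit lies between the independent and the comonotone sums of $\rho$ and the law of $Z$, and both bounds are attained (Theorem 3.2).

Second, suppose $\mathbf P$ has integer entries and mean squared column norm $a^{o(1)}$. Then the nonzero eigenvalues display the exponents of a greedily chosen basis of columns. The resulting limits are the monotone reweightings of the law of $Z$ (Theorem 3.3).

Several earlier results are related. If the relative position of two matrices is unrestricted, the possible singular values of their product are described by the multiplicative Horn problem (Horn (1950), Klyachko (2000)). Here one factor is diagonal and i.i.d., which imposes further constraints. That independent randomness limits the concentration of a spectrum goes back to Wegner (1981). Pastur and Pushnitski (2025) prove an estimate of this kind for sums of rank-one operators with random coefficients. Theorem 3.1 can be read as a description of all such constraints at the logarithmic scale, together with a converse. Its proof starts from the rank-one resolvent identity used since Marchenko and Pastur (1967). To our knowledge, the classification (1.3) and its refinements are new.

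Section 2 sets out the model. Section 3 contains the theorems and their proofs, and Section 4 discusses open problems. Wavelet estimates and auxiliary lemmas are proved in the appendices.

## 2 Preliminaries and assumptions

### 2.1 Notation

Eigenvalues are listed in decreasing order, $^*$ denotes transposition, and $\log0=-\infty$. Laws are defined on the compact space $\overline{\mathbb R}=[-\infty,\infty]$. We write $G_\mu(y)=\mu[-\infty,y]$, and $Q_\mu$ for the left-continuous quantile function. Weak convergence is metrized by

$$
\mathrm d(\mu,\mu')=\frac12\int_{\mathbb R}|G_\mu(y)-G_{\mu'}(y)|\,e^{-|y|}\,dy .
$$

This distance is at most $\sup|G_\mu-G_{\mu'}|$. For two empirical measures, it is also at most the average distance between paired atoms, where equal infinite atoms contribute zero.

For $\beta\in[0,1]$, let $\mu^{[\beta]}$ have distribution function $\max\{G_\mu,1-\beta\}$. It is obtained by moving the lowest mass $1-\beta$ of $\mu$ to $-\infty$. This operation is 1-Lipschitz in $\mu$ and in $\beta$.

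For integrable laws, the *convex order* $\mu\le_{\rm cx}\mu'$ means that the means agree and

$$
\int(x-c)_+\,\mu(dx)\le\int(x-c)_+\,\mu'(dx),\qquad c\in\mathbb R.
$$

Equivalently, the means agree and $\int_v^1Q_\mu\le\int_v^1Q_{\mu'}$ for all $v$ (Shaked and Shanthikumar (2007), Section 3.A). We write $\mu*\mu'$ for convolution. The *comonotone sum* $\mu\oplus\mu'$ is the law with quantile function $Q_\mu+Q_{\mu'}$.

### 2.2 Measurements

The following assumptions are indexed by the sample size $n$.

**Assumption (A1).** The exponents $H_1,\dots,H_p$ are i.i.d., with a fixed Borel law $\nu$ on $(0,1)$.

**Assumption (A2).** Given the exponents, the coordinates of $X$ are independent standard fBms, the $i$-th having exponent $H_i$.

**Assumption (A3).** We observe $Y=\mathbf P(n)X$ in continuous or discrete time. The real $p\times p$ matrix $\mathbf P=\mathbf P(n)$ is independent of $(X,H_1,\dots,H_p)$.

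**Assumption (A4).** The octave $j\ge0$ is fixed. The dimension $p=p(n)$ and the dyadic factor $a=a(n)$ go to infinity. The number $N=N(n)\ge1$ of shifts used at scale $a2^j$ satisfies

$$
\min\{1,N/p\}\longrightarrow\beta\in[0,1].
$$

We call the sequence $\mathbf P(n)$ a *scrambling*. Its rank and singular values are unrestricted, so a system with fewer than $p$ sensors is included by adding zero rows. Typically $N\sim n/(a2^j)$. Note that $\beta=1$ whenever $p\le N$.

Put $Z_i=2H_i+1$, and let $Z$ be a random variable with their common law $\zeta$. We also write

$$
t=\log a,\qquad \mathbf Z=(Z_1,\dots,Z_p),\qquad a^{\mathbf Z}=\operatorname{diag}(a^{Z_1},\dots,a^{Z_p}).
$$

### 2.3 Wavelet random matrices

**Assumption (W).** The functions $\phi$ and $\psi$ are the real, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis, with $\int\phi=1$ and $\int\psi=0$.

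The Haar system is allowed. For dyadic $b\ge2$, let $\psi_{b,k}(x)=b^{-1/2}\psi(x/b-k)$. In continuous and in discrete time, respectively,

$$
D(b,k)=\int\psi_{b,k}(x)Y(x)\,dx,\qquad
D(b,k)=\sum_{l\in\mathbb Z}\langle\psi_{b,k},\phi(\cdot-l)\rangle\,Y(l). \tag{2.1}
$$

The second expression is the output of the pyramidal algorithm (Mallat (1999), Chapter 7). Only shifts unaffected by the ends of the sample are used. All our results hold for both transforms.

For a positive semidefinite $p\times p$ matrix $\mathbf A$, let

$$
F[\mathbf A]=\frac1p\sum_{\ell=1}^p\delta_{\log\lambda_\ell(\mathbf A)/t}.
$$

We work with three such measures:

$$
F_n=F[\mathbf W(a2^j)],\qquad F_n^\circ=F[\mathbf Pa^{\mathbf Z}\mathbf P^*],\qquad \rho_n=F[\mathbf P\mathbf P^*].
$$

We will use the rank inequality (Bai and Silverstein (2010), Theorem A.44)

$$
\sup\big|G_{F[\mathbf M\mathbf M^*]}-G_{F[\mathbf M'\mathbf M'^*]}\big|\le\operatorname{rank}(\mathbf M-\mathbf M')/p. \tag{2.2}
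$$

### 2.4 Limit laws and monotone shifts

Convergence of random measures means weak convergence in probability.

**Definition 2.1.** A nonrandom law $\mu$ is a *limit law* if, for some scrambling, $F_n\to\mu$ along a subsequence. If $\rho_n$ converges to a nonrandom law $\rho$ along the same subsequence, we say that $\mu$ is attained with *singular profile* $\rho$.

It is enough to consider deterministic scramblings. Indeed, by (A3) we can fix a value of $\mathbf P(n)$ for which the conditional mean of $\mathrm d(F_n,\mu)$, or of $\mathrm d(F_n,\mu)+\mathrm d(\rho_n,\rho)$, is at most the unconditional mean. For a deterministic scrambling, every subsequence has a further subsequence with a limit law. This follows from Lemma B.2 and compactness.

**Definition 2.2.** A *monotone shift* is a random variable $S=s(Z,U)\in\overline{\mathbb R}$, where the random element $U$ is independent of $Z$ and the measurable function $s$ is nondecreasing in its first argument.

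In terms of the joint law, this says that $S$ is stochastically increasing in $Z$, which is the positive regression dependence of Lehmann (1966). Independent and comonotone pairs $(Z,S)$ are both examples.

## 3 Main results

### 3.1 The set of limit laws

**Theorem 3.1.** *Suppose (A1)–(A4) and (W) hold.*

*(i) Every limit law is the law of $Z+S$ for a monotone shift $S$ with $\mathbb P(S>-\infty)\le\beta$.*

*(ii) Conversely, for every such $S$ there are deterministic invertible matrices $\mathbf P(n)$ for which $F_n\to\operatorname{law}(Z+S)$ and $\rho_n\to\operatorname{law}(S)$ along the whole sequence.*

**Proof.** *(i)* Take $\mathbf P$ deterministic and suppose $F_n\to\mu$. Pass to a subsequence along which $\mathbb EF_n^\circ$ converges to some $\mu^\circ$. By Lemma B.2, $\mu=(\mu^\circ)^{[\beta]}$. We first show that a slightly smoothed version of $\mathbb EF_n^\circ$ has an exact representation for each $n$.

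Let $v_1,\dots,v_p$ be the columns of $\mathbf P$, and define

$$
\Psi(u)=\log\det\Big(I+\sum_{i=1}^pe^{u_i}v_iv_i^*\Big),\qquad u\in\mathbb R^p.
$$

Write $\Lambda(x)=e^x/(1+e^x)$. The Sherman–Morrison formula gives

$$
\partial_i\Psi(u)=\Lambda\big(u_i+g_i(u)\big),\qquad
g_i(u)=\log\Big[v_i^*\Big(I+\sum_{k\ne i}e^{u_k}v_kv_k^*\Big)^{-1}v_i\Big]. \tag{3.1}
$$

The function $g_i$ does not depend on $u_i$ and is nonincreasing in every other coordinate. Hence

$$
u\le u'\ \text{ and }\ u_i=u_i'\quad\Longrightarrow\quad\partial_i\Psi(u)\ge\partial_i\Psi(u'). \tag{3.2}
$$

With $\mathbf 1=(1,\dots,1)$, we also have

$$
\frac1{pt}\Psi\big(t(\mathbf Z-y\mathbf 1)\big)=\int\frac1t\log\big(1+e^{t(x-y)}\big)\,F_n^\circ(dx),\qquad y\in\mathbb R. \tag{3.3}
$$

Differentiating in $y$ yields

$$
\frac1p\sum_{i=1}^p\partial_i\Psi\big(t(\mathbf Z-y\mathbf 1)\big)=\int\Lambda\big(t(x-y)\big)\,F_n^\circ(dx). \tag{3.4}
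$$

For $v_i\neq0$, set

$$
\omega_i(y)=y-\frac1tg_i\big(t(\mathbf Z-y\mathbf 1)\big)
=-\frac1t\log\Big[v_i^*\Big(a^yI+\sum_{k\ne i}a^{Z_k}v_kv_k^*\Big)^{-1}v_i\Big].
$$

The second expression shows that $\omega_i$ is continuous and nondecreasing. The first shows that $\omega_i(y+c)\le\omega_i(y)+c$ for $c\ge0$. Define

$$
T_i(z)=\sup\{y\in\mathbb R:\omega_i(y)<z\},\qquad \sup\emptyset=-\infty.
$$

Then $T_i(z)>y$ if and only if $\omega_i(y)<z$. It follows that $T_i(z+c)\ge T_i(z)+c$ for $c\ge0$. If $v_i=0$, put $\omega_i\equiv\infty$ and $T_i\equiv-\infty$. In either case,

$$
z\mapsto T_i(z)-z\quad\text{is nondecreasing and does not depend on }Z_i. \tag{3.5}
$$

Now let $L$ have the logistic distribution function $\Lambda$, and let $\iota$ be uniform on $\{1,\dots,p\}$, with $L$, $\iota$ and $\mathbf Z$ independent. By (3.1) and the symmetry of $L$,

$$
\mathbb P\big(T_i(Z_i+L/t)>y\mid\mathbf Z\big)=\Lambda\big(t(Z_i-\omega_i(y))\big)=\partial_i\Psi\big(t(\mathbf Z-y\mathbf 1)\big). \tag{3.6}
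$$

The right-hand side of (3.4) is the mass that $F_n^\circ*\operatorname{law}(L/t)$ assigns to $(y,\infty]$. So, if we set

$$
S_n=T_\iota(Z_\iota+L/t)-(Z_\iota+L/t),
$$

then (3.4) and (3.6) give the identity

$$
\operatorname{law}(Z_\iota+S_n+L/t)=(\mathbb EF_n^\circ)*\operatorname{law}(L/t). \tag{3.7}
$$

The variable $Z_\iota$ has law $\zeta$ and is independent of $(\iota,L,(Z_k)_{k\ne\iota})$. By (3.5), $S_n$ is therefore a monotone shift of $Z_\iota$. By Lemma B.1, along a further subsequence $(Z_\iota,S_n)$ converges in law to $(Z,S)$, where $S=s(Z,U)$ is a monotone shift. Addition is continuous on $\mathbb R\times\overline{\mathbb R}$, and $L/t\to0$. Thus (3.7) gives $\mu^\circ=\operatorname{law}(Z+S)$.

It remains to pass from $\mu^\circ$ to $\mu$. Take an independent uniform variable $U'$. Choose $x_0\in\overline{\mathbb R}$ and $\kappa\in[0,1]$ so that the event

$$
\{Z+S<x_0\}\cup\{Z+S=x_0,\ U'<\kappa\}
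$$

has probability $1-\beta$, and reset $S$ to $-\infty$ on this event. For fixed $(U,U')$, the affected values of $z$ form an initial interval, because $z+s(z,U)$ is nondecreasing. The new variable is therefore a monotone shift. It represents $(\mu^\circ)^{[\beta]}=\mu$ and satisfies $\mathbb P(S>-\infty)\le\beta$.

*(ii)* We build $\mathbf P$ from blocks that sort their sources. Let $\mathbf V=(i^{k-1})_{k,i=1}^m$ be the Vandermonde matrix, with rows indexed by $k$. For $s_1\ge\dots\ge s_m$, put

$$
\mathbf R=\operatorname{diag}(a^{s_1/2},\dots,a^{s_m/2})\,\mathbf V.
$$

Let $z\in\mathbb R^m$ have ordered entries $z_{(1)}\ge\dots\ge z_{(m)}$. By the Cauchy–Binet formula, the $k$-th elementary symmetric function of the eigenvalues of $\mathbf Ra^z\mathbf R^*$ is

$$
e_k=\sum_{|I|=|J|=k}(\det\mathbf V_{I,J})^2\,a^{\sum_{l\in I}s_l+\sum_{i\in J}z_i}.
$$

The largest exponent is $\sum_{l\le k}(s_l+z_{(l)})$. It occurs with $I=\{1,\dots,k\}$, and for this $I$ every minor is a nonzero integer. Since $\lambda_1\cdots\lambda_k\le e_k\le2^m\lambda_1\cdots\lambda_k$, we obtain

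$$
\Big|\frac1t\log\lambda_k(\mathbf Ra^z\mathbf R^*)-s_k-z_{(k)}\Big|\le\frac{C_m}t,\qquad k=1,\dots,m, \tag{3.8}
$$

where $C_m$ depends only on $m$.

By Lemma B.1, we may assume that $U$ is uniform on $(0,1)$ and that $s$ is nondecreasing in both arguments. Let $f(v,u)=s(Q_\zeta(v),u)$. On each line of slope one, the restriction of $f$ has at most countably many discontinuities. By monotonicity, continuity along that line implies joint continuity. Thus $f$ is continuous almost everywhere on $(0,1)^2$.

Choose $m=m(n)\to\infty$ so slowly that $C_m/t\to0$ and $q=\lfloor p/m\rfloor\to\infty$. Let $\mathbf P$ be block diagonal, with $q$ blocks of the form $\mathbf R$ and an identity block on the remaining $o(p)$ coordinates. In block $l$, take $s_k$ to be

$$
f\Big(1-\frac k{m+1},\frac l{q+1}\Big)\quad\text{clipped to }[-m,m].
$$

This matrix is invertible. In each block, the order statistics of the sources satisfy

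$$
\frac1m\sum_{k=1}^m\mathbb E\Big|Z_{(k)}-Q_\zeta\Big(1-\frac k{m+1}\Big)\Big|\longrightarrow0.
$$

Indeed, this is the mean Wasserstein distance between two measures on $[1,3]$ that both converge to $\zeta$.

The grid points equidistribute in $(0,1)^2$, and clipping at $\pm m$ does not affect weak limits on $\overline{\mathbb R}$. By (3.8), $F_n^\circ$ therefore converges to the law of $Q_\zeta(V)+f(V,U)$, where $V$ is uniform and independent of $U$. This is $\operatorname{law}(Z+S)$. Taking $z=0$ in (3.8) gives $\rho_n\to\operatorname{law}(S)$.

Finally, $\operatorname{law}(Z+S)$ already has mass at least $1-\beta$ at $-\infty$. Lemma B.2 then shows that $F_n$ has the same limit as $F_n^\circ$. $\square$

**Remark 3.1.** In fixed dimension, the monotonicity has a simple explanation. Orthogonalize the vectors $a^{Z_i/2}v_i$, always taking the longest residual next (Businger and Golub (1965)). A source whose exponent is raised is taken earlier, so it loses less of its length. This is the greedy mechanism behind the valuated matroids of Dress and Wenzel (1992). The usual bounds that compare residuals with singular values deteriorate as $p$ grows. By contrast, the smoothing error in (3.7) is $L/\log a$ in every dimension.

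The next result gives some concrete forms of the classification. Part (iii) adapts the link between log-concavity and dispersion found by Lewis and Thompson (1981).

**Corollary 3.1.** *Suppose (A1)–(A4) and (W) hold with $\beta=1$, and let $\mu$ be a probability law on $\mathbb R$.*

*(i) If $\mu$ is a limit law, then $\sup_x\mu[x,x+c]\le\sup_z\zeta[z,z+c]$ for every $c\ge0$. If it is also supported on $r$ points, then $\nu$ is supported on at most $r$ points.*

*(ii) Let $\nu$ be uniform on $r$ equally spaced points with spacing $\delta$. Then $\mu$ is a limit law if and only if $\mu[x,x+2\delta)\le1/r$ for all $x$.*

*(iii) Let $\nu$ have a log-concave density. Then $\mu$ is a limit law if and only if $Q_\mu-Q_\zeta$ is nondecreasing.*

**Proof.** By Theorem 3.1, the limit laws are the mixtures, over $u$, of the images of $\zeta$ under the maps $T_u(z)=z+s(z,u)$. Where it is finite, $T_u$ does not decrease distances. So the preimage of an interval of length $c$ has diameter at most $c$, and the preimage of $r$ real points has at most $r$ points. This proves (i). It also proves necessity in (ii), since at most one atom of $\zeta$ is mapped into $[x,x+2\delta)$.

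For sufficiency in (ii), we claim that $Q_\mu(v+1/r)\ge Q_\mu(v)+2\delta$ for $0<v<1-1/r$. Otherwise, by left continuity, the interval $[x,x+2\delta)$ with $x=Q_\mu(v-\varepsilon)$ would have mass at least $1/r+\varepsilon$ for small $\varepsilon>0$. Let $z_1<\dots<z_r$ be the atoms of $\zeta$. By the claim,

$$
s(z_k,u)=Q_\mu\big((k-1+u)/r\big)-z_k
$$

is nondecreasing in $k$. With $U$ uniform, it represents $\mu$.

For sufficiency in (iii), take $S=Q_\mu(G_\zeta(Z))-Z$. For necessity, let $h$ be the density of $\zeta$, and extend $Q_\zeta$ continuously to $[0,1]$. For $c\ge0$, put $J_c(v)=G_\zeta(Q_\zeta(v)+c)$. Its derivative $h(Q_\zeta(v)+c)/h(Q_\zeta(v))$ is nonincreasing, so $J_c$ is concave.

Let $G_u$ be the distribution function of $T_u(Z)$. Since $T_u(z)>x$ implies $T_u(z+c)>x+c$, we have $G_u(x+c)\le J_c(G_u(x))$. Jensen's inequality gives

$$
G_\mu(x+c)\le J_c(G_\mu(x)).
$$

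By (i), $G_\mu$ is continuous. For $v<v'$, take $x=Q_\mu(v)$ and $c=Q_\mu(v')-Q_\mu(v)$. Then $v'\le G_\zeta(Q_\zeta(v)+c)$, which gives $Q_\zeta(v')-Q_\zeta(v)\le c$. $\square$

### 3.2 The role of the singular profile

We next determine how much ill-conditioning a given distortion requires.

**Theorem 3.2.** *Suppose (A1)–(A4) and (W) hold with $\beta=1$. Let $\rho$ be a law on $\mathbb R$ with finite first moment.*

*(i) A law $\mu$ is attained with some singular profile $\rho'\le_{\rm cx}\rho$ if and only if $\mu=\operatorname{law}(Z+S)$ for a monotone shift with $\operatorname{law}(S)\le_{\rm cx}\rho$.*

*(ii) If $\mu$ is attained with singular profile $\rho$, then*

$$
\rho*\zeta\ \le_{\rm cx}\ \mu\ \le_{\rm cx}\ \rho\oplus\zeta. \tag{3.9}
$$

*Both $\rho*\zeta$ and $\rho\oplus\zeta$ are attained with singular profile $\rho$.*

**Proof.** Theorem 3.1(ii) gives sufficiency in (i). It also gives the last sentence of (ii), by taking $S$ with law $\rho$ to be independent of $Z$ or comonotone with it. Since the convex order is transitive, it remains to study a deterministic scrambling with $\rho_n\to\rho$ and $F_n\to\mu$. By Lemma B.2, $\mathbb EF_n^\circ\to\mu$.

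Clip the singular values of $\mathbf P$ to $[a^{-K_n/2},a^{K_n/2}]$, where $K_n\to\infty$ so slowly that

$$
\int\min\{|x|,K_n\}\,\rho_n(dx)\longrightarrow\int|x|\,\rho(dx).
$$

This change has rank $o(p)$. By (2.2), it preserves the limits of $\rho_n$ and $\mathbb EF_n^\circ$. We may thus assume that $\mathbf P$ is invertible and that the laws $\rho_n$ are uniformly integrable. Because $a\mathbf P\mathbf P^*\le\mathbf Pa^{\mathbf Z}\mathbf P^*\le a^3\mathbf P\mathbf P^*$, the laws $\mathbb EF_n^\circ$ are uniformly integrable too. Taking determinants gives

$$
\mathbb E\int x\,F_n^\circ(dx)=\int x\,\rho_n(dx)+\mathbb EZ. \tag{3.10}
$$

We will also use

$$
0\le t^{-1}\log(1+e^{tx})-x_+\le t^{-1}\log2. \tag{3.11}
$$

*The law of the shift.* Let $S_n$ be as in (3.7), and put

$$
S_n'=S_n+L/t=T_\iota(Z_\iota+L/t)-Z_\iota.
$$

Fix $c\in\mathbb R$. By (3.6),

$$
\mathbb E\big[(S_n'-c)_+\mid\mathbf Z\big]=\frac1p\int_{\mathbb R}\ \sum_{i:\,Z_i+c<y}\partial_i\Psi\big(t(\mathbf Z-y\mathbf 1)\big)\,dy.
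$$

Define the path $u(y)$ by $u_i(y)=t\min\{Z_i-y,-c\}$. It lies below $t(\mathbf Z-y\mathbf 1)$ and agrees with it in each coordinate that appears in the sum. By (3.2), for almost every $y$ the integrand is at most

$$
\sum_{i:\,Z_i+c<y}\partial_i\Psi(u(y))=-\frac1t\frac d{dy}\Psi(u(y)).
$$

As $y$ runs through $\mathbb R$, the value $\Psi(u(y))$ decreases from $\Psi(-tc\mathbf 1)$ to $0$. Using (3.11), we conclude that

$$
\mathbb E(S_n'-c)_+\le\frac{\Psi(-tc\mathbf 1)}{pt}\le\int(x-c)_+\,\rho_n(dx)+\frac{\log2}t. \tag{3.12}
$$

By (3.7) and (3.10), $S_n'$ has the same mean as $\rho_n$. So (3.12) also holds with the function $(c-x)_+$ in place of $(x-c)_+$.

Let $S$ be the subsequential limit of $S_n$ from the proof of Theorem 3.1, so that $\mu=\operatorname{law}(Z+S)$. By lower semicontinuity,

$$
\mathbb E(S-c)_+\le\int(x-c)_+\,\rho(dx),\qquad\mathbb E(c-S)_+\le\int(c-x)_+\,\rho(dx).
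$$

Hence $S$ is integrable. Letting $c\to-\infty$ in the first inequality and $c\to\infty$ in the second shows that its mean is that of $\rho$. Thus $\operatorname{law}(S)\le_{\rm cx}\rho$, which proves (i).

*The upper bound.* For an integrable variable $\xi$, the integral $\int_v^1Q_{\operatorname{law}(\xi)}$ is the maximum of $\mathbb E\xi\chi$ over variables $0\le\chi\le1$ with mean $1-v$. It is therefore subadditive in $\xi$, and

$$
\int_v^1Q_\mu\le\int_v^1Q_\zeta+\int_v^1Q_{\operatorname{law}(S)}\le\int_v^1(Q_\zeta+Q_\rho).
$$

The three laws in (3.9) have the same mean by (3.10). This proves the upper bound.

*The lower bound.* We use a case of the rearrangement inequality of Lorentz (1953), which we derive directly. Write $u\wedge r$ for the coordinatewise minimum of $u$ and $r\mathbf 1$. By (3.2),

$$
\Psi(u)=\int_{\mathbb R}\sum_{i:\,u_i>r}\partial_i\Psi(u\wedge r)\,dr\ \ge\ \int_{\mathbb R}\sum_{i:\,u_i>r}\partial_i\Psi(r\mathbf 1)\,dr.
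$$

Take $u=t(\mathbf Z-y\mathbf 1)$. Its coordinates have a common law, so

$$
\mathbb E\Psi\big(t(\mathbf Z-y\mathbf 1)\big)\ge\int_{\mathbb R}\mathbb P\big(t(Z-y)>r\big)\frac d{dr}\Psi(r\mathbf 1)\,dr=\mathbb E\Psi\big(t(Z-y)\mathbf 1\big).
$$

Divide by $pt$, apply (3.3) and (3.11), and pass to the limit by uniform integrability. This gives

$$
\int(x-y)_+\,\mu(dx)\ge\int\mathbb E(x+Z-y)_+\,\rho(dx),\qquad y\in\mathbb R,
$$

which is the lower bound in (3.9). $\square$

**Remark 3.2.** When $\beta=1$, the singular profile is observable. By Lemma B.2, it is the limit of the fine-scale measure $F[\mathbf W(2)]$. If $\rho$ has finite variance, (3.9) gives

$$
\sqrt{\operatorname{Var}\mu}-\sqrt{\operatorname{Var}\rho}\ \le\ 2\sqrt{\operatorname{Var}\nu}\ \le\ \sqrt{\operatorname{Var}\mu-\operatorname{Var}\rho}.
$$

So there is a single Hurst exponent if and only if the fine-scale and large-scale limits have the same variance. For $\rho=\delta_0$, (3.9) gives $\mu=\zeta$, the limit found by Abry et al. (2024).

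**Remark 3.3.** The shift cannot always be chosen to have the singular profile as its law. Let $\zeta$ have two atoms $z_1<z_2$, put $c=(z_2-z_1)/2$, and build $\mathbf P$ from the blocks

$$
\begin{pmatrix}1&a^{-c/2}\\0&a^{-3/2}\end{pmatrix}.
$$

The profile is $(\delta_0+\delta_{-3})/2$. The larger rescaled log-eigenvalue of the first block of $\mathbf Pa^{\mathbf Z}\mathbf P^*$ is $\max\{Z_1,Z_2-c\}+O(1/t)$, and likewise for the other blocks. Hence the limit law has an atom at $(z_1+z_2)/2$. This point is not in $\{z_1,z_2\}+\{0,-3\}$.

### 3.3 Integer scramblings and fewer sensors than sources

A sensor in a network typically records a signed sum of sources, so that $\mathbf P$ has integer entries. In this case we can say which exponents are seen.

List the columns in decreasing order of $Z_i$, breaking ties by index. Keep a column if it is not in the span of those listed before it. The retained indices form the *greedy basis* $\mathcal B_n$ (Edmonds (1971)).

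**Theorem 3.3.** *Suppose (A1)–(A4) and (W) hold, and fix $\gamma\in[0,\beta]$. Consider deterministic scramblings with integer entries such that*

$$
\log\big(1+p^{-1}\operatorname{tr}\mathbf P\mathbf P^*\big)=o(\log a),\qquad p^{-1}\operatorname{rank}\mathbf P\to\gamma. \tag{3.13}
$$

*(i) For each such scrambling,*

$$
\mathrm d\Big(F_n,\ \frac1p\sum_{i\in\mathcal B_n}\delta_{Z_i}+\Big(1-\frac{|\mathcal B_n|}p\Big)\delta_{-\infty}\Big)\longrightarrow0\quad\text{in probability}.
$$

*(ii) The limit laws of these scramblings are exactly the measures*

$$
w(z)\,\zeta(dz)+(1-\gamma)\delta_{-\infty},
$$

*where $w:(1,3)\to[0,1]$ is nondecreasing and $\int w\,d\zeta=\gamma$.*

**Proof.** Let $\mathbf P_J$ consist of the columns indexed by $J$. Expanding the determinant gives

$$
e^{\Psi(t(\mathbf Z-y\mathbf 1))}=\sum_{J\subseteq\{1,\dots,p\}}\det(\mathbf P_J^*\mathbf P_J)\,a^{\sum_{i\in J}(Z_i-y)}. \tag{3.14}
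$$

A coefficient vanishes if the columns in $J$ are dependent. Otherwise it is a positive integer, hence at least one. This use of integrality follows Lück (1994). By the inequality between arithmetic and geometric means, the sum of all coefficients satisfies

$$
\det(I+\mathbf P\mathbf P^*)\le\big(1+p^{-1}\operatorname{tr}\mathbf P\mathbf P^*\big)^p.
$$

For every independent set $J$ and every $x$,

$$
|\{i\in J:Z_i>x\}|\le\dim\operatorname{span}\{v_i:Z_i>x\}=|\{i\in\mathcal B_n:Z_i>x\}|.
$$

Integrate over $x>y$. The largest exponent with a nonzero coefficient in (3.14) is then $\sum_{i\in\mathcal B_n}(Z_i-y)_+$, attained at $J=\{i\in\mathcal B_n:Z_i>y\}$. With (3.3) and (3.11), this yields

$$
\Big|\int(x-y)_+\,F_n^\circ(dx)-\frac1p\sum_{i\in\mathcal B_n}(Z_i-y)_+\Big|\le\frac{\log2+\log(1+p^{-1}\operatorname{tr}\mathbf P\mathbf P^*)}t.
$$

Constants and the ramps $(x-y)_+-(x-y')_+$ span a dense subspace of $C(\overline{\mathbb R})$. So (i) holds with $F_n^\circ$ in place of $F_n$. Since $\gamma\le\beta$, Lemma B.2 transfers it to $F_n$.

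For (ii), raising $Z_i$ can only shrink the set of columns listed before $v_i$. Therefore

$$
w_n(z)=\frac1p\sum_{i=1}^p\mathbb P(i\in\mathcal B_n\mid Z_i=z)
$$

is nondecreasing, and $\int w_n\,d\zeta=\operatorname{rank}(\mathbf P)/p$. Helly's selection theorem and (i) show that every limit law has the stated form.

Conversely, given $w$, put $s(z,u)=0$ if $u>1-w(z)$, and $s(z,u)=-\infty$ otherwise. Apply the construction of Theorem 3.1(ii) without clipping, with $a^{-\infty}=0$ and $m\log m=o(t)$. Each block consists of the first rows of $\mathbf V$, followed by zero rows. Estimate (3.8) holds up to the rank of the block, and its other eigenvalues vanish.

The resulting matrix has integer entries and satisfies $p^{-1}\operatorname{tr}\mathbf P\mathbf P^*\le m^{2m}$. Equidistribution of the grid gives $p^{-1}\operatorname{rank}\mathbf P\to\gamma$, as well as the required limit law. $\square$

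**Example 3.1.** Fix $d\ge2$ and suppose $\beta\ge1/d$. Place a source on each edge of a growing $d$-dimensional discrete torus, and let a sensor at each vertex record the net flow there. Then $\mathbf P$ is the signed incidence matrix, padded with zero rows, and (3.13) holds with $\gamma=1/d$.

The edges with $Z_i>y$ form a bond percolation with parameter $\theta=\zeta(y,\infty)$. The rank of their columns is the number of vertices minus the number of clusters. The number of clusters per vertex is the average of $1/|C_x|$, where $C_x$ is the cluster of $x$. For each $K$, this quantity is determined up to an error $1/K$ by the edges within distance $K$ of $x$. The average therefore converges in probability to

$$
\kappa_d(\theta)=\mathbb E_\theta\big[1/|C_0|\big],
$$

computed for percolation on $\mathbb Z^d$. By Theorem 3.3(i), the log-e.s.d. of the nonzero wavelet eigenvalues has limiting distribution function

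$$
y\longmapsto\kappa_d\big(\mathbb P(2\mathcal H+1>y)\big).
$$

## 4 Conclusion, discussion and open problems

For independent fBms with i.i.d. exponents, an independent scrambling acts on the limiting wavelet log-e.s.d. by a monotone shift. Every monotone shift compatible with the number of wavelet coefficients occurs. So the wavelet spectrum constrains the Hurst distribution even when nothing is known about the scrambling matrix. Three questions remain open.

The first concerns a *prescribed* singular profile. Theorem 3.2(i) classifies the laws attained with a profile at most $\rho$ in the convex order. For a profile equal to $\rho$, we have necessary conditions and the two extreme laws, but no full description. Such a description would solve a Horn problem with one i.i.d. diagonal factor.

The second concerns the joint limits at the scales $a^\tau$, $0\le\tau\le1$. Each is subject to Theorem 3.1 after rescaling. We do not know all the relations among them, or how far they jointly determine $\nu$.

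The third concerns dependent exponents, such as those of neighbouring locations in an image. The rearrangement argument behind the lower bound in (3.9) uses only their common marginal law. The monotone shift, on the other hand, relies on the independence of $T_i$ and $Z_i$.

## Appendix A. Wavelet framework

The following bounds hold uniformly in the Hurst exponent and the scale.

**Lemma A.1.** *Assume (W). Let $\Sigma$ be the covariance matrix of finitely many coefficients (2.1) of a standard fBm with exponent $H$, taken at distinct shifts and at a dyadic scale $b\ge2$. There are constants $c,C>0$, depending only on $\phi$ and $\psi$, such that*

$$
\Sigma_{kk}\le Cb^{2H+1},\qquad\Sigma\ge cH(1-H)\,b^{2H+1}I.
$$

**Proof.** Apply Parseval's identity on $[0,1]$ to the finite sum $\sum_k\psi(\cdot+k)e^{-ix(\cdot+k)}$. Orthonormality of the translates gives

$$
\sum_{l\in\mathbb Z}|\widehat\psi(x+2\pi l)|^2=1\quad\text{for every }x.
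$$

By Dini's theorem, there is $l_0$ such that the sum over $|l|\le l_0$ is at least $1/2$ on $[-\pi,\pi]$. The same identity for $\phi$ gives $|\widehat\phi|\le1$.

Each coefficient is the integral of the fBm $B_H$ against a signed measure $m_k$. For a real vector $(\alpha_k)$, put $m=\sum\alpha_km_k$ and $g=\sum\alpha_k\psi_{b,k}$. In continuous time, $\widehat g=\widehat m$. In discrete time, $g$ lies in the span of the integer translates of $\phi$, because $b\ge2$, and so $\widehat g=\widehat m\,\widehat\phi$. In both cases $m$ has total mass zero and $|\widehat m|\ge|\widehat g|$.

The measure $m_k$ is supported in an interval of length at most $C_1b$. By the Cauchy–Schwarz inequality, its total variation is at most $C_2b^{1/2}$. Subtract the value of $B_H$ at one end of that interval. This bounds the standard deviation of the coefficient by $C_2b^{1/2}(C_1b)^H$, which proves the first inequality.

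For the second, the spectral representation of fBm (Pipiras and Taqqu (2017), Chapter 2) gives

$$
\operatorname{Var}\int B_H\,dm=c_H\int_{\mathbb R}\frac{|\widehat m(x)|^2}{|x|^{2H+1}}\,dx,\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.
$$

Replace $\widehat m$ by $\widehat g$ and rescale. The variance is at least

$$
c_Hb^{2H+1}\int_{\mathbb R}\Big|\sum_k\alpha_ke^{-ikx}\Big|^2\frac{|\widehat\psi(x)|^2}{|x|^{2H+1}}\,dx\ \ge\ \frac{\pi c_Hb^{2H+1}}{((2l_0+1)\pi)^3}\sum_k\alpha_k^2.
$$

Finally, $c_H/(H(1-H))$ is bounded away from zero on $(0,1)$. $\square$

## Appendix B. Auxiliary results

The first lemma is used in both parts of Theorem 3.1.

**Lemma B.1.** *Every sequence of monotone shifts $S_n$ has a subsequence along which $(Z,S_n)$ converges in law to $(Z,s(Z,U))$. Here $U$ is uniform on $(0,1)$ and independent of $Z$, and $s$ is nondecreasing in both arguments. In particular, every monotone shift has such a representation in joint law.*

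**Proof.** Write $S_n=s_n(Z,U_n)$ and $G_n(z,y)=\mathbb P(s_n(z,U_n)\le y)$. This function is nonincreasing in $z$ and nondecreasing in $y$. By Helly's selection theorem and a diagonal argument, along a subsequence $G_n(z,y)\to G(z,y)$ for all $z\in(1,3)$ and all rational $y$. Define

$$
s(z,u)=\inf\{y\in\mathbb Q:G(z,y)\ge u\},\qquad\inf\emptyset=\infty.
$$

This function is measurable and nondecreasing in both arguments. For each $z$, the distribution function of $s(z,U)$ is the right-continuous extension of $G(z,\cdot)$. Hence $s_n(z,U_n)\to s(z,U)$ in law on $\overline{\mathbb R}$. Dominated convergence in $z$ gives joint convergence. For the last claim, take a constant sequence. $\square$

The second lemma removes the sampling noise from the wavelet random matrix. Its bounds do not depend on $\mathbf P$.

**Lemma B.2.** *Assume (A1)–(A4) and (W), with $\mathbf P(n)$ deterministic. Then*

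$$
\mathbb E\,\mathrm d\big(F_n,(F_n^\circ)^{[\beta]}\big)\to0,\qquad\mathbb E\,\mathrm d(F_n^\circ,\mathbb EF_n^\circ)\le p^{-1/2}.
$$

*If $\beta=1$ and $\mathbf W(2)$ is computed from at least $N$ shifts, then also $\mathbb E\,\mathrm d(F[\mathbf W(2)],\rho_n)\to0$.*

**Proof.** By (2.2), changing one $Z_i$ changes $G_{F_n^\circ}(y)$ by at most $1/p$. The Efron–Stein inequality bounds its variance by $1/p$, which proves the second assertion.

For the other two, condition on the exponents and let $b\ge2$ be dyadic. Write

$$
\mathbf W(b)=\mathbf M\mathbf B\mathbf M^*,\qquad\mathbf M=\mathbf Pb^{\mathbf Z/2},\qquad\mathbf B=\Xi\Xi^*/N.
$$

Here the $i$-th row of the $p\times N$ matrix $\Xi$ consists of the wavelet coefficients of source $i$, divided by $b^{Z_i/2}$. The rows are independent centred Gaussian vectors. By Lemma A.1, their entries have bounded variance, and row $i$ has covariance at least $cH_i(1-H_i)I$.

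Fix $\eta\in(0,1)$. Replace each row with $cH_i(1-H_i)<\eta$ by an independent standard Gaussian row. By (2.2), the unconditional mean effect on $F[\mathbf W(b)]$ in the metric $\mathrm d$ is at most

$$
\varepsilon(\eta)=\nu\{H:cH(1-H)<\eta\},
$$

which tends to zero with $\eta$. We now work with the modified matrix, all of whose rows have covariance at least $\eta I$.

Let $r=\operatorname{rank}\mathbf M$ and $q=\min\{r,N\}$. Let the columns of $\mathbf O_k$ be the first $k$ right singular vectors of $\mathbf M$. For $k\le q$, put

$$
\Delta_k=\log\lambda_k(\mathbf M\mathbf B\mathbf M^*)-\log\lambda_k(\mathbf M\mathbf M^*).
$$

Both $\mathbf M\mathbf B\mathbf M^*$ and $\mathbf M\mathbf M^*$ are dominated by $\mathbf M(I+\mathbf B)\mathbf M^*$. Therefore

$$
\sum_{k\le q}(\Delta_k)_+\le\sum_{k\le r}\log\frac{\lambda_k(\mathbf M(I+\mathbf B)\mathbf M^*)}{\lambda_k(\mathbf M\mathbf M^*)}=\log\det(I+\mathbf O_r^*\mathbf B\mathbf O_r)\le\operatorname{tr}\mathbf B.
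$$

Next, compress $\mathbf M\mathbf B\mathbf M^*$ to the span of the first $q$ left singular vectors of $\mathbf M$. Cauchy interlacing gives $\sum_{k\le q}\Delta_k\ge\log\det(\mathbf O_q^*\mathbf B\mathbf O_q)$. Hence

$$
\sum_{k\le q}|\Delta_k|\le2\operatorname{tr}\mathbf B-\log\det(\mathbf O_q^*\mathbf B\mathbf O_q). \tag{B.1}
$$

We have $\mathbb E\operatorname{tr}\mathbf B\le Cp$. To bound the determinant, note that $\mathbf O_q^*\Xi$ has the law of $\sqrt\eta\,\mathbf G+\Xi'$, where $\mathbf G$ is a standard Gaussian $q\times N$ matrix independent of $\Xi'$. Its Gram determinant is the product of the squared distances from each row to the span of the preceding rows. Given $\Xi'$ and the preceding rows, the $k$-th factor is $\eta$ times a noncentral $\chi^2_{N-k+1}$ variable, which stochastically dominates the central one.

By concavity, $\mathbb E\log(\chi^2_l/l)\ge\mathbb E\log\chi_1^2>-2$. Also,

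$$
\prod_{k\le q}\frac{N-k+1}N\ge\frac{q!}{q^q}\ge e^{-q}.
$$

It follows that

$$
\mathbb E\log\det(\mathbf O_q^*\mathbf B\mathbf O_q)\ge-q\big(3+\log(1/\eta)\big).
$$

So the right-hand side of (B.1) has mean at most $C_\eta p$. The eigenvalues of $\mathbf M\mathbf B\mathbf M^*$ after the $q$-th vanish. Pairing eigenvalues and undoing the row replacement, we obtain

$$
\mathbb E\,\mathrm d\Big(F[\mathbf W(b)],\ F[\mathbf Pb^{\mathbf Z}\mathbf P^*]^{[\min\{1,N/p\}]}\Big)\le\frac{C_\eta}t+\varepsilon(\eta).
$$

Let $n\to\infty$ and then $\eta\to0$. For $b=a2^j$, we have $a^{\mathbf Z}\le b^{\mathbf Z}\le8^ja^{\mathbf Z}$, so replacing $b$ by $a$ moves each finite atom by $O(1/t)$. This gives the first assertion. For $b=2$, we have $I\le b^{\mathbf Z}\le8I$, which gives the last one. $\square$
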